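# Certifying Rare Failures on Reused Data: A Dimension-Free Scaling Law for Conservative Testing of Bagged Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative testing (Kim et al., 2025) evaluates a safety classifier on its own training data, and treats every logit within distance $\xi$ of a failure as a failure. Its guarantee needs a Lipschitz model and a dataset that covers the input space. We remove both requirements for **models trained by subsample averaging and tested out of bag**. We assume i.i.d. data, logits in the Euclidean unit ball, and subsamples containing at most a fixed fraction $\rho<1$ of the data. The learner, the input space, the number of logits and the fixed rule that turns logits into actions are arbitrary. We prove: (1) a high-probability certificate with relative, rather than additive, accuracy; (2) a worst-case lower bound against every auditing procedure, including those that know the learner's code; and (3) a resulting **minimax scaling law** for subsamples of fraction $\rho$. Up to logarithms, $\alpha^{-1}\xi^{-2}$ examples are necessary and sufficient to distinguish failure probability at least $\alpha$ from $2\xi$-inflated failure probability at most $\alpha/4$. For a fixed small margin and error probability, **the exact order is $\alpha^{-1}\log(1/\alpha)$**, against $\alpha^{-1}$ for fresh test data. Conservative testing attains these rates.

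## 1 Introduction

Labeled examples of unsafe behavior are scarce, so one would like to use the same examples to train a safety classifier and to certify it. Kim et al. (2025) propose **conservative testing** for this purpose: an example counts as a failure whenever a perturbation of its logits by $\xi$ would make it one. They prove that this count bounds the true failure probability if the dataset is $\zeta$-informative and the model maps $\zeta$-balls into $\xi$-balls. For the uniform distribution on a $d$-dimensional cube, the first condition takes at least order $\zeta^{-d}$ examples. The guarantee is therefore out of reach in the high-dimensional domains that motivate it.

Can the certificate be freed from the geometry of the input? We show that it can, after one change to training. We average the learner over subsamples, which is **bagging**. Each example is then tested on the members that did not see it, which is **out-of-bag evaluation** (Breiman, 1996). Every example is still used for both training and testing (Section 2).

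The difficulty is that safety concerns rare events. To our knowledge, the existing guarantees for this count with an arbitrary learner are additive. For example, the stability of bagging (Soloff et al., 2024a,b) and a classical variance calculation give accuracy $1/(\xi\sqrt{n\delta})$ with probability $1-\delta$. Certifying a failure probability $\alpha$ in this way takes $1/(\alpha^2\xi^2\delta)$ examples. We prove a **relative-error certificate** (Section 3). It makes the dependence on $1/\alpha$ nearly linear and the dependence on $1/\delta$ polylogarithmic, without any prior bound on the learner's risk. It also covers posterior chance constraints, bias correction and finite ensembles (Section 4).

Could a more elaborate test need much less data? Our **scaling law** (Section 5) shows that in the worst case it cannot. The lower bound applies to every function of the data and the learner. It also identifies the price of reuse: at a fixed margin and confidence, auditing on the training data takes exactly a factor of order $\log(1/\alpha)$ more examples than auditing on fresh data.

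Our law counts the data needed to *certify* a trained model. The bound $O(\alpha^{-2d})$ of Kim et al. counts the data needed to *learn* an accurate one, which is a different task. Proofs are in Appendices A–E, and related work is in Appendix F.

## 2 Preliminary

### 2.1 Domain-Agnostic Failure Sets

An example $z$ contains a measurement and its safety label. A model assigns to it a logit vector in a Euclidean space $\mathcal H$ of any dimension. The **failure set** $F(z)\subset\mathcal H$ consists of the logits that lead to a failure on $z$. It may encode an argmax, a threshold, or an entire optimization stage. We assume no regularity beyond measurability, which is implicit throughout. Define
$$F^{+\xi}(z)=\{v:\operatorname{dist}(v,F(z))<\xi\},\qquad F^{-\xi}(z)=\{v:\operatorname{dist}(v,\mathcal H\setminus F(z))\ge\xi\}.$$

### 2.2 Problem Setup & Notations

Write $h(B;z)$ for the logit at $z$ of the model trained on a bag $B$ of $m$ examples. A randomized or order-dependent learner is averaged over seeds and orders. Fix $\rho\in(0,1)$. Positive constants $c,C$ depend only on $\rho$.

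**Condition 1.**

1. The examples $S=(Z_1,\dots,Z_n)$ are i.i.d. from a distribution $P$.
2. The learner $h$ and the failure sets $F$ are fixed before $S$ is drawn.
3. The map $h$ is symmetric in $B$, and $\|h\|\le1$.
4. The bag size satisfies $1\le m\le\rho(n-1)$.

For a dataset $W$, let $f_W(z)$ be the average of $h(B;z)$ over its $\binom{|W|}{m}$ bags. The deployed model is $f_S$. We write $S-i$ for $S$ without its $i$-th example.

## 3 Our Framework: Conservative Testing Out of Bag

### 3.1 Relative-Error Certificate

The true and out-of-bag failure rates are
$$R(F)=P\{z:f_S(z)\in F(z)\},\qquad \hat R(F)=\frac1n\#\{i:f_{S-i}(Z_i)\in F(Z_i)\}.$$
The quantities $\hat R(F^{\pm\xi})$ are the out-of-bag versions of the proportions $p^{\pm\xi}$ of Kim et al.

**Theorem 1.** *Assume Condition 1, and let $\xi,\delta\in(0,1]$. With probability at least $1-\delta$,*
$$\sqrt{R(F)}\le\sqrt{\hat R(F^{+\xi})}+\varepsilon\quad\text{and}\quad\sqrt{\hat R(F)}\le\sqrt{R(F^{+\xi})}+\varepsilon,\qquad \varepsilon=\frac{C\log^{5/2}(n/\delta)}{\xi\sqrt n}.$$

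In particular, $R(F)\le(1+\eta)\hat R(F^{+\xi})+(1+\eta^{-1})\varepsilon^2$ for every $\eta>0$. A test with no failures certifies $R(F)\le\varepsilon^2$, which is of order $1/(n\xi^2)$ up to logarithms.

### 3.2 Auditing at a Given Level

An **auditor** is any possibly randomized function of $S$ that returns *pass* or *fail*. It may depend on $h$, $F$ and all parameters, but not on $P$. At level $\alpha$ and margin $\xi$, it **errs** if it passes while $R(F)\ge\alpha$, or fails while $R(F^{+2\xi})\le\alpha/4$. The **conservative auditor** passes exactly when $\hat R(F^{+\xi})\le\alpha/2$.

The next bound is weaker than Theorem 1 in its dependence on the confidence, but sharper in its dependence on $\alpha$.

**Theorem 2.** *Assume Condition 1, and let $\alpha,\xi\in(0,1]$. The conservative auditor errs with probability at most*
$$\frac{C\Lambda}{\alpha n},\qquad\text{where }\ \Lambda=\frac1{\xi^2}+\frac{\log(e/\alpha)}{\xi}.$$

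Why is ordinary stability insufficient? It allows each input to change status with probability about $1/(n\xi^2)$ when one example is deleted. Most inputs are not failures, so their changes could overwhelm a failure set of mass $\alpha$. Lemmas 2 and 3 show that, up to logarithms, the changes within a rare set are proportional to its mass.

## 4 Training & Running the Framework

### 4.1 Chance Constraints and Bias Correction

Consider finite sets $\mathcal S$ of environment states and $\mathcal O$ of outputs, with a fixed post-processing map $G:\mathcal H\to\mathcal O$. For each state $s$ we independently draw $n_s$ i.i.d. examples. A bag consists of independent uniform subsamples, one per state, of sizes $1\le m_s\le\rho(n_s-1)$. The learner is as in Condition 1.

For a bias vector $b$, let $p_b(o\mid s)$ be the probability that $G(f_S(z)+b)=o$ on a fresh example of state $s$. Let $\hat p_b^{\pm\xi}(o\mid s)$ be the corresponding conservative out-of-bag proportions.

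**Corollary 1.** *Let $b$ range over a fixed set covered by $M$ open balls of radius $\xi/3$. Put*
$$p_b^\pm(o\mid s)=\Big(\sqrt{\hat p_b^{\pm\xi}(o\mid s)}\pm\varepsilon_s\Big)_+^2,\qquad \varepsilon_s=\frac{C\log^{5/2}(n_sM|\mathcal S||\mathcal O|/\delta)}{\xi\sqrt{n_s}}.$$
*With probability at least $1-\delta$, we have $p_b^-\le p_b\le p_b^+$ for all $b,s,o$. Hence, for every prior $\pi$ that makes the denominator positive,*
$$p_b(s\mid o)\le\frac{p_b^+(o\mid s)\pi(s)}{\sum_{s'}p_b^-(o\mid s')\pi(s')}.$$

The bias and the prior may therefore be chosen after seeing the test.

### 4.2 Finite Ensembles

In practice one trains $L$ models on independent uniform bags. The deployed logit is their average, and the out-of-bag logit of $Z_i$ averages the models that omit it.

**Corollary 2.** *If every trained model has logits in the unit ball and $L\ge C\xi^{-2}\log(n/\delta)$, then Theorem 1 holds for the finite ensemble, with a larger constant.*

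## 5 Scaling Law

Take $m=\lfloor\rho(n-1)\rfloor$. Let $N^*(\alpha,\xi,\delta)$ be the least $N$ with the following property. For all $n\ge N$ and every input space, logit space, $h$ and $F$, some auditor errs with probability at most $\delta$ under every $P$.

**Theorem 3.** *There is $c_0=c_0(\rho)>0$ such that, under Condition 1 and for $\alpha,\xi,\delta\in(0,c_0]$,*
$$\frac c\alpha\Big(\frac1{\xi^2}+\log\frac1\alpha\Big)\log\frac1\delta\ \le\ N^*\ \le\ \frac C\alpha\min\Big\{\frac1{\xi^2}\log^5\frac1{\alpha\xi\delta},\ \ \frac1\delta\Big(\frac1{\xi^2}+\frac1\xi\log\frac1\alpha\Big)\Big\}.$$
*The conservative auditor attains the upper bound.*

Thus $N^*$ equals $\alpha^{-1}\xi^{-2}$ up to logarithmic factors. For fixed $\delta$, the bounds agree up to constants in two regimes:
$$N^*\asymp\frac{\log(1/\alpha)}\alpha\quad\text{for fixed }\xi,\qquad\qquad N^*\asymp\frac1{\alpha\xi^2}\quad\text{for }\xi\le\frac1{\log(1/\alpha)}.$$
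A fresh test set needs $\Theta(\alpha^{-1}\log(1/\delta))$ examples. The extra factor $\log(1/\alpha)$ is already necessary for a single logit and a threshold (Remark 1).

## 6 Conclusion

Bagging and out-of-bag evaluation make conservative testing valid for any learner with bounded logits on i.i.d. data. The required sample size is nearly linear in $1/\alpha$ and involves no dimension. In the worst case, no auditor improves on it by more than logarithmic factors.

Several limitations remain. The constants are not optimized, and we have not determined the exact dependence on $\delta$. The guarantee concerns fresh draws from the training distribution, so it does not cover the shifts that a filter causes in closed-loop control. It also does not apply to a single arbitrary model trained on all the data, for which no auditor works at any sample size (Remark 2).

## Ethics Statement

A certificate is only as relevant as the labels and the distribution behind it. Ours gives no assurance against adversarial inputs.

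## Reproducibility Statement

The paper has no experiments. The appendix proves every result and names the standard inequalities it uses.

# Appendix

Integrals over examples are with respect to $P$. We write $\operatorname{clip}(t)=\min(1,t_+)$. A **ramp** is a function $\varphi(v,z)\in[0,1]$ that is $(2/\xi)$-Lipschitz in the logit $v$. When defining ramps, we abbreviate $\operatorname{dist}(v,F(z))$ to $\operatorname{dist}$.

## A Stability on Rare Events

The first lemma is due to Soloff et al. (2024a,b). We include its short proof.

**Lemma 1.** *For every dataset $W$ of size $N>m$ and every $z$,*
$$\frac1N\sum_{i=1}^N\|f_W(z)-f_{W-i}(z)\|^2\le\frac{m}{(N-1)(N-m)}.$$

*Proof.* Let $B$ be a uniform bag and $p=m/N$. In each logit coordinate,
$$f_W-f_{W-i}=\operatorname{Cov}(h,\mathbf 1_{i\in B})/(1-p).$$
The covariance matrix of the indicators $\mathbf 1_{i\in B}$ has norm $p(1-p)N/(N-1)$. The sum of the squared covariances is at most this norm times $\operatorname{Var}(h)$. The variances of all coordinates sum to at most 1. ∎

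Lemma 1 controls the deletion of a point from any dataset. Adding a fresh point is different, because a rare dataset may be very sensitive to it. The next lemma bounds that sensitivity by the logarithm of the rarity.

**Lemma 2.** *For datasets $W$ of sizes $n-1$ and $n$, let $\omega_W(z)\in[0,1]$ be symmetric in $W$ and satisfy $\int\omega_W\le\alpha$. Then*
$$\mathbb E\int(\omega_S+\omega_{S-n})\min\Big\{1,\frac{\|f_S-f_{S-n}\|^2}{\xi^2}\Big\}\le\frac{C\alpha\Lambda}n.$$

*Proof.* The left side is at most $2\alpha$, so we may assume that $n$ is large. By symmetry and Lemma 1, the term with $\omega_S$ is at most $C\alpha/(n\xi^2)$.

For the other term, fix $z$, and put $N=n-1$, $W=S-n$ and $a=\mathbb E\,\omega_W(z)$. We may assume $a>0$. Let $\nu$ be the law with density $\omega_W(z)/a$ relative to $P^N$. It is exchangeable, and $\mathrm{KL}(\nu\|P^N)\le\log(1/a)$.

Let $W_j$ denote the first $j$ points of $W$. Let $r_j$ be the conditional density under $\nu$ of point $j+1$ given $W_j$. By the chain rule, some $j\in[(1+\rho)N/2,\,N-1]$ satisfies
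$$\mathbb E_\nu\int(1-\sqrt{r_j})^2\le\mathbb E_\nu\int r_j\log r_j\le\frac{C\log(1/a)}n.\tag{1}$$

Let $H(v)=\|v\|^2/\xi^2$ for $\|v\|\le\xi$, and $H(v)=2\|v\|/\xi-1$ otherwise. This function is convex, and
$$\min\{1,\|v\|^2/\xi^2\}\le H(v)\le\min\{\|v\|^2/\xi^2,\ 2\|v\|/\xi\}.$$

Put $D(V,y)=f_{V+y}(z)-f_V(z)$. If $g_V(y)$ is the average of $h(B+y;z)$ over the $(m-1)$-subsets $B$ of $V$, then
$$(|V|+1)D(V,y)=m\,\big(g_V(y)-f_V(z)\big).$$
Hence $D(W,y)$ is $(j+1)/(N+1)$ times the average of $D(V,y)$ over the $j$-subsets $V$ of $W$. Convexity and exchangeability give
$$\mathbb E_\nu\int H(D(W,y))\,dP(y)\le\mathbb E_\nu\int H(D(W_j,y))\,dP(y).$$

Now use $1\le2r_j+2(1-\sqrt{r_j})^2$ and $\|D\|\le2$. The right side is at most
$$\frac2{\xi^2}\mathbb E_\nu\|f_{W_{j+1}}(z)-f_{W_j}(z)\|^2+\frac8\xi\,\mathbb E_\nu\int(1-\sqrt{r_j})^2\le\frac Cn\Big(\frac1{\xi^2}+\frac{\log(1/a)}\xi\Big),$$
by Lemma 1, exchangeability and (1). Multiply by $a=a(z)$ and integrate over $z$. The result follows because $\int a\le\alpha$ and $a\log(e/a)$ is concave and increasing on $[0,1]$. ∎

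## B Relative-Error Certificate: Proof of Theorem 1

Call a function $g:\{\pm1\}^N\to\mathcal H$ **smooth** if $\|g\|\le1$ pointwise and its Fourier coefficients satisfy
$$\sum_J\rho^{-|J|}\|\hat g(J)\|^2\le1.$$
We identify functions on the cube with their multilinear extensions. We use two classical inequalities.

- *Hypercontractivity* (O'Donnell, 2014). For $q\ge2$, $\|g\|_{L^q}^2\le\sum_J(q-1)^{|J|}\|\hat g(J)\|^2$. The vector case follows from the scalar case by the triangle inequality in $L^{q/2}$.
- *Markov's polynomial inequality.* On an interval of length $l$, a polynomial $Q$ of degree at most $k$ satisfies $\max|Q'|\le(2k^2/l)\max|Q|$.

### B.1 Resampling under a conditioned law

**Lemma 3.** *Let $g$ be smooth and $\ell\ge1$. Let $x$ have a law $\nu$ whose density relative to the uniform law is at most $e^\ell$. Independently of $x$, let $T$ contain each coordinate independently with probability $\theta$. Let $x'$ be a conditionally independent copy of $x$ given $(T,x_{T^c})$. Then every function $u$ with values in $[0,1]$ satisfies*
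$$\mathbb E\big[u(x)\|g(x)-g(x')\|^2\big]\le C\ell^3\theta\,\mathbb Eu(x)+Ce^{-2\ell}.$$

*Proof.* Put $q=6\ell$. Take $D=\lceil C_1\ell\rceil$, with $C_1=C_1(\rho)$ so large that
$$6(32D^2+1)^2\rho^De^\ell\le e^{-2\ell}.$$
If $32D^2q\theta>1$, the claim follows from $\|g\|\le1$, so assume otherwise. Split $g=g^{\le}+g^{>}$ into degrees at most $D$ and above $D$. Under the uniform law, $\mathbb E\|g^{>}\|^2\le\rho^D$.

**Step 1: a bounded polynomial.** Let $Y_j$ be i.i.d. real variables with $\mathbb EY_j=1-2a-b$ and $\mathbb EY_j^2=1-b$. Write $x\circ Y$ for the coordinatewise product. Then
$$Q_x(a,b)=\mathbb E_Y\|g^{\le}(x\circ Y)-g^{\le}(x)\|^2$$
depends on the law of $Y$ only through $(a,b)$. It is a polynomial of degree at most $2D$, and $Q_x(0,0)=0$.

For $(a,b)\in[0,\frac12]^2$, we may take $Y_j=-1,0,1$ with probabilities $a,b,1-a-b$. Then $\|g(x\circ Y)\|\le1$, so
$$0\le Q_x(a,b)\le12+E_x(a,b),\qquad E_x(a,b)=3\|g^{>}(x)\|^2+3\,\mathbb E_Y\|g^{>}(x\circ Y)\|^2.$$
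By Parseval's identity, $E_x(a,b)$ has mean at most $6\rho^D$ for uniform $x$.

Call $x$ *good* if $E_x\le1$ on the grid of spacing $1/(64D^2)$ in the square. By the choice of $D$, $x$ is good with $\nu$-probability at least $1-e^{-2\ell}$.

Let $M_x$ be the maximum of $Q_x$ on the square. Markov's polynomial inequality bounds both partial derivatives by $16D^2M_x$. The maximum on the grid is therefore at least $M_x/2$, so $M_x\le26$ for good $x$. Iterating the same inequality and expanding at the origin gives, for good $x$ and **all real** $a,b$,
$$|Q_x(a,b)|\le26\big(e^{16D^2(|a|+|b|)}-1\big).\tag{2}$$

**Step 2: removing the conditioning.** Given $T$, the marginal density of $x_{T^c}$ is below $e^{-2\ell}$ with probability at most $e^{-2\ell}$. Outside this event, the conditional density of $x'_T$ is at most $e^{3\ell}$. Jensen's inequality then gives
$$\mathbb E\big[\|g^{\le}(x')-g^{\le}(x)\|^2\,\big|\,x,T\big]\le e^{6\ell/q}\,\big\|g^{\le}(x_{T^c},\cdot)-g^{\le}(x)\big\|_{L^q}^2,$$
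where the norm is under the uniform law on $\{\pm1\}^T$.

Apply hypercontractivity and average over $T$. The mean of the squared norm is at most $\mathbb E_Y\|g^{\le}(x\circ Y)-g^{\le}(x)\|^2$, where now $Y_j=1$ with probability $1-\theta$, and $Y_j=\pm\sqrt{q-1}$ with probability $\theta/2$ each. This quantity equals
$$Q_x\big((q-1)\theta/2,\ -(q-2)\theta\big).$$
For good $x$, (2) bounds it by $CD^2q\theta\le C\ell^3\theta$.

This bound is pointwise in $x$, so we may multiply it by $u(x)$. The two exceptional events contribute at most $8e^{-2\ell}$ to the left side of the lemma. The remainders $g^{>}(x)$ and $g^{>}(x')$ contribute at most $Ce^\ell\rho^D\le Ce^{-2\ell}$. ∎

### B.2 A self-normalized inequality

**Proposition 1.** *Let $n\ge2$. For $i\le n$, let $g_i$ be a smooth function on $\{\pm1\}^n$ that does not depend on $x_i$. Let $\varphi_i:\mathcal H\to[0,1]$ be $(2/\xi)$-Lipschitz, and put $u_i=\varphi_i(g_i)^2$. If $x$ is uniform and $\ell\ge\log(en)$, then with probability at least $1-2(n+1)e^{-\ell}$,*
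$$\Big|\sum_ix_iu_i\Big|\le\frac{C\ell^{5/2}}\xi\Big(1+\sum_iu_i\Big)^{1/2}.$$

*Proof.* Fix $k\in\{1,\dots,n+1\}$. We show that every law $\nu$ supported on $\{\sum_iu_i\le k\}$, with density at most $e^\ell$, satisfies
$$\Big|\mathbb E_\nu\sum_ix_iu_i\Big|\le C\ell^{5/2}\sqrt k/\xi.\tag{3}$$
This suffices. Consider the event that $\sum_iu_i\le k$ and $\sum_ix_iu_i$ exceeds the right side. If it had probability at least $e^{-\ell}$, conditioning on it would contradict (3). A union bound over $k$ and both signs then proves the proposition.

Let $x\sim\nu$, and let $\tau_1,\dots,\tau_n$ be independent uniform variables on $[0,1]$. Let $\mathcal F_{i,\theta}$ be generated by $(\tau_j)_{j\ne i}$ and by those $x_j$ with $j\ne i$ and $\tau_j>\theta$. Define
$$a_i(\theta)=\mathbb E[x_i\mid\mathcal F_{i,\theta}],\qquad b_i(\theta)=\mathbb E[u_i\mid\mathcal F_{i,\theta}],$$
$$I(\theta)=\sum_i\mathbb E\,a_i(\theta)^2,\qquad V(\theta)=\sum_i\mathbb E\big(u_i-b_i(\theta)\big)^2.$$

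Reveal the coordinates in decreasing order of $\tau$. The chain rule and Pinsker's inequality give
$$\ell\ge\mathrm{KL}(\nu\|\mathrm{uniform})\ge\frac12\sum_i\mathbb E\,a_i(\tau_i)^2=\frac12\int_0^1I(\theta)\,d\theta.$$
Put $\theta_r=2^{-r}$ for $1\le r\le J=\lceil\log_2n\rceil$. Since $I$ is nonincreasing,
$$\sum_r\theta_rI(\theta_r)\le4\ell.\tag{4}$$

Next, resample as in Lemma 3 on the coordinates other than $i$. We have
$$\big(u_i(x)-u_i(x')\big)^2\le8\xi^{-2}\big(u_i(x)+u_i(x')\big)\|g_i(x)-g_i(x')\|^2.$$
The pair $(x,x')$ is exchangeable, so
$$\mathbb E\big(u_i-b_i(\theta)\big)^2=\tfrac12\mathbb E\big(u_i(x)-u_i(x')\big)^2\le8\xi^{-2}\,\mathbb E\big[u_i(x)\|g_i(x)-g_i(x')\|^2\big].$$
Apply Lemma 3, sum over $i$, and use $ne^{-2\ell}\le1/n\le2\theta_r$. This yields
$$V(\theta_r)\le C\ell^3\theta_rk/\xi^2.\tag{5}$$

Finally, write
$$u_i=b_i(\theta_1)+\sum_{r<J}\big(b_i(\theta_{r+1})-b_i(\theta_r)\big)+\big(u_i-b_i(\theta_J)\big).$$
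In the expectation of $x_i$ times an $\mathcal F_{i,\theta}$-measurable term, we may replace $x_i$ by $a_i(\theta)$. Cauchy–Schwarz now gives
$$\Big|\mathbb E\sum_ix_iu_i\Big|\le\sqrt{kI(\theta_1)}+\sum_{r<J}\sqrt{I(\theta_{r+1})V(\theta_r)}+\sqrt{nV(\theta_J)}.$$
By (4) and (5), this is at most $C\sqrt{\ell^3k}\sqrt{J\ell}/\xi$. Since $J\le C\ell$, we obtain (3). ∎

### B.3 Completing the proof

Let $\ell=\log(100n/\delta)$, let $\varphi$ be a ramp, and let $Z_1',\dots,Z_n'$ be an independent sample from $P$. Define
$$A=\sum_i\varphi^2(f_{S-i}(Z_i),Z_i),\qquad A'=\sum_i\varphi^2(f_{S-i}(Z_i'),Z_i'),\qquad\bar A=\mathbb E[A'\mid S].$$

Generate the two samples from i.i.d. points $Z_i^\pm$ and uniform signs $x_i$, by setting $Z_i=Z_i^{x_i}$ and $Z_i'=Z_i^{-x_i}$. Condition on the points $Z_i^\pm$.

The function $g_i^\pm(x)=f_{S-i}(Z_i^\pm)$ does not depend on $x_i$. It is an average over bags $B$ of functions $h_B$ that depend only on $x_B$. Therefore
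$$\|\hat g_i^\pm(J)\|^2\le\mathbb P(J\subset B)\,\mathbb E_B\|\hat h_B(J)\|^2\le\rho^{|J|}\,\mathbb E_B\|\hat h_B(J)\|^2.$$
By Parseval's identity, $g_i^\pm$ is smooth.

With $u_i^\pm=\varphi^2(g_i^\pm,Z_i^\pm)$, we have
$$A-A'=\sum_ix_i(u_i^+-u_i^-),\qquad A+A'=\sum_i(u_i^++u_i^-).$$
Proposition 1, applied to each sign, gives $|A-A'|\le C\ell^{5/2}\xi^{-1}\sqrt{1+A+A'}$. Hence $|\sqrt A-\sqrt{A'}|\le C\ell^{5/2}/\xi$.

Given $S$, the terms of $A'$ are independent and lie in $[0,1]$. Bernstein's inequality gives $|\sqrt{A'}-\sqrt{\bar A}|\le C\sqrt\ell$, except with probability $2e^{-\ell}$. Altogether, with probability at least $1-\delta/2$,
$$|\sqrt A-\sqrt{\bar A}|\le C\ell^{5/2}/\xi.\tag{6}$$

By Lemma 1, for each $z$ at most $C/\xi^2$ indices satisfy $\|f_{S-i}(z)-f_S(z)\|>\xi/2$. We use this with two ramps.

- For $\varphi=\operatorname{clip}(2-2\operatorname{dist}/\xi)$, we get $A\le n\hat R(F^{+\xi})$ and $\bar A\ge nR(F)-C/\xi^2$.
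- For $\varphi=\operatorname{clip}(1-2\operatorname{dist}/\xi)$, we get $A\ge n\hat R(F)$ and $\bar A\le nR(F^{+\xi})+C/\xi^2$.

Substituting into (6) proves both inequalities of Theorem 1. ∎

## C Auditing at a Given Level: Proof of Theorem 2

The learner may have large risk on some datasets and small risk on others. In the analysis, we therefore shift the ramp until the mass of its square is at most $\alpha$. For a ramp $\varphi$, put
$$\varphi_W(z)=\varphi(f_W(z),z),\qquad v_W=(\varphi_W-t_W)_+,\qquad u_W=v_W^2,$$
where $t_W\ge0$ is the least number for which $\int u_W\le\alpha$. By continuity, $\int u_W=\min\{\alpha,\int\varphi_W^2\}$.

**Proposition 2.** *For every ramp,*
$$\mathbb E\Big(\int u_S-\frac1n\sum_iu_{S-i}(Z_i)\Big)^2\le\frac{C\alpha\Lambda}n.$$

*Proof.* **Step 1: stability of the shifted ramp.** Take two datasets $W,W'$ with $t_W\ge t_{W'}$, and put $\Delta=\varphi_W-\varphi_{W'}$. Factoring the difference of squares gives
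$$\int(u_W-u_{W'})^2\le4\int(u_W+u_{W'})\Delta^2+8\alpha(t_W-t_{W'})^2.$$

Suppose $t_W>t_{W'}$. Then $\int u_W=\alpha\ge\int u_{W'}$. Convexity of $s\mapsto s_+^2$ gives
$$0\ge\int(u_{W'}-u_W)\ge2\int v_W\,(t_W-t_{W'}-\Delta).$$
By Jensen's inequality,
$$\alpha(t_W-t_{W'})^2\le\int\omega_W\Delta^2,$$
where $\omega_W=\alpha v_W/\int v_W$ if $t_W>0$, and $\omega_W=0$ otherwise. In the first case $\int v_W\ge\int v_W^2=\alpha$, so $\omega_W\le1$.

Both $u$ and $\omega$ are thus admissible weights in Lemma 2. Since $\Delta^2\le4\min\{1,\|f_W-f_{W'}\|^2/\xi^2\}$, we conclude that
$$\beta:=\mathbb E\int(u_S-u_{S-n})^2\le C\alpha\Lambda/n.$$

**Step 2: leave-one-out variance.** This step follows Rogers and Wagner (1978). Put $e_i=u_{S-i}(Z_i)-\int u_{S-i}$, and let $\mathbb E_i$ integrate out $Z_i$. Then $\mathbb E_ie_i=0$ and $\mathbb Ee_i^2\le\alpha$. For $i\ne j$,
$$\mathbb Ee_ie_j=\mathbb E(e_i-\mathbb E_je_i)(e_j-\mathbb E_ie_j)\le\mathbb E(e_i-\mathbb E_je_i)^2\le\frac12\mathbb E\int(u_{S-1}-u_{S-2})^2\le2\beta.$$
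So the average of the $e_i$ has second moment at most $\alpha/n+2\beta$. By Jensen's inequality, $\int u_S-\frac1n\sum_i\int u_{S-i}$ has second moment at most $\beta$. The two bounds prove the claim. ∎

*Proof of Theorem 2.* **False passes.** Take $\varphi=\operatorname{clip}(1-\operatorname{dist}/\xi)$. If $R(F)\ge\alpha$, then $\int u_S=\alpha$. If the auditor passes, then $\frac1n\sum_iu_{S-i}(Z_i)\le\alpha/2$. By Proposition 2, both happen with probability at most $C\Lambda/(\alpha n)$.

**False rejections.** Take $\varphi=\operatorname{clip}(3-2\operatorname{dist}/\xi)$, and let $\mathcal E=\{R(F^{+2\xi})\le\alpha/4\}$. Call $W$ *heavy* if $P(\varphi_W>0)>\alpha$. Otherwise $t_W=0$, so
$$\hat R(F^{+\xi})\le\frac1n\sum_iu_{S-i}(Z_i)+\frac1n\#\{i:S-i\text{ is heavy}\}.\tag{7}$$
On $\mathcal E$ we have $\int u_S\le\alpha/4$. By Proposition 2, the probability that $\mathcal E$ holds and the first term exceeds $3\alpha/8$ is at most $C\Lambda/(\alpha n)$.

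For the second term, let $\omega_W=\alpha\mathbf 1\{\varphi_W>0\}/P(\varphi_W>0)$ for heavy $W$, and $\omega_W=0$ otherwise. Suppose that $\mathcal E$ holds and $S-n$ is heavy. Then weight at least $3\alpha/4$ lies on points where $f_S$ is at distance at least $2\xi$ from $F$, while $f_{S-n}$ is within $3\xi/2$ of it. At these points $\|f_S-f_{S-n}\|\ge\xi/2$. Lemma 2 therefore gives
$$\mathbb P(\mathcal E,\ S-n\text{ is heavy})\le C\Lambda/n.$$
By Markov's inequality, the probability that $\mathcal E$ holds and the second term of (7) exceeds $\alpha/8$ is at most $C\Lambda/(\alpha n)$. ∎

## D Running the Framework: Proofs of the Corollaries

Put $\eta=\xi/3$.

*Proof of Corollary 1.* Fix $s$, and condition on the data of the other states. Averaging over their subsamples gives a learner that satisfies Condition 1 for the data of state $s$.

Fix $o$, and write $F_b=\{v:G(v+b)=o\}$. For each center $b_0$ of the cover, apply Theorem 1 with margin $\eta$ to $F_{b_0}^{+\eta}$ and to $F_{b_0}^{-2\eta}$. If $\|b-b_0\|<\eta$, then
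$$F_b\subset F_{b_0}^{+\eta},\qquad F_{b_0}^{+2\eta}\subset F_b^{+\xi},\qquad F_b^{-\xi}\subset F_{b_0}^{-2\eta},\qquad(F_{b_0}^{-2\eta})^{+\eta}\subset F_b.$$
These inclusions give $p_b^-\le p_b\le p_b^+$. Take a union bound over $s,o,b_0$, and apply Bayes' rule. ∎

*Proof of Corollary 2.* Condition on $S$. Each index is omitted by at least $(1-\rho)L/2$ bags, except with probability $e^{-cL}$. Those bags are independent and uniform in $S-i$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), with probability at least $1-\delta/3$, all $n$ out-of-bag averages are at distance less than $\eta$ from their means.

For each $z$, the deployed average deviates from $f_S(z)$ by $\eta$ or more with probability at most $\delta/(3n)$. By Markov's inequality, with probability at least $1-\delta/3$, such points have $P$-measure at most $1/n$. Now apply Theorem 1 to $F^{+\eta}$, with margin $\eta$ and error probability $\delta/3$. ∎

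## E Scaling Law: Proof of Theorem 3

**Part 1: upper bound.** Theorem 2 gives the second term of the minimum. For the first, apply Theorem 1 to $F$ and to $F^{+\xi}$, each with error probability $\delta/2$. If $\varepsilon\le\sqrt\alpha/5$, the conservative auditor does not err on the resulting event. This inequality holds for all $n\ge C\alpha^{-1}\xi^{-2}\log^5(1/(\alpha\xi\delta))$.

**Part 2: lower bound.** We construct a model whose failures on fresh points depend on bits that its training data do not reveal. The bits are hidden by the secret sharing scheme of Shamir (1979).

*Parameters.* Let
$$k=\Big\lfloor\Big(\frac\rho{16\xi}\Big)^2\Big\rfloor,\quad\mu=\max\Big\{\frac k2,\frac14\log\frac1\alpha\Big\},\quad b=\Big\lfloor\frac{\log_2(1/\delta)}{100}\Big\rfloor,\quad n=\Big\lceil\frac{b\mu}\alpha\Big\rceil.$$
For small $c_0$, we have $k\ge2$, $b\ge1$, $p:=m/n\ge\rho/2$, and $\alpha/(2b)\le\mu/n\le\alpha/b$.

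Put $\pi=\mathbb P(\mathrm{Bin}(n,\mu/n)\le k)$. If $\mu=k/2$, Markov's inequality gives $\pi\ge1/2$. Otherwise $\pi\ge(1-\mu/n)^n\ge e^{-2\mu}$. In both cases $\pi\ge\sqrt\alpha$.

Take $K=\lceil16b/\pi\rceil$ cells, each of probability $\mu/n$. Their total probability is at most $17\sqrt\alpha\le1$. Put the remaining mass on a dummy point $\bot$.

*Distribution.* Let $\mathbb F$ be a finite field of even size $q\ge8n^2$, and fix a subset $\mathbb F_1$ of size $q/2$. For each cell $i$ and each $0\le j\le k$, independently draw a uniform polynomial $Q_{i,j}$ over $\mathbb F$ of degree at most $j$. Its *secret* is 1 if its coefficient of $x^j$ lies in $\mathbb F_1$, and 0 otherwise.

Given these polynomials, a point of cell $i$ is
$$z=(i,a,Q_{i,0}(a),\dots,Q_{i,k}(a)),$$
with a uniform *tag* $a\in\mathbb F$. This defines a distribution $P_Q$ on the finite space $\mathcal Z=\{\bot\}\cup([K]\times\mathbb F^{k+2})$.

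*Learner.* Let $\mathcal H$ have an orthonormal basis $(e_y)_{y\in\mathcal Z}$. Let $B_z$ be the set of distinct points of $B$ in the cell of $z$. Put
$$h(B;z)=\begin{cases}k^{-1/2}\sum_{y\in B_z}e_y,&|B_z|\le k,\\ e_\bot,&|B_z|>k.\end{cases}$$

*Failure sets.* Let $F(z)$ consist of the vectors $pk^{-1/2}\sum_{y\in Y}e_y$, where $Y$ is a set of $j\le k$ points in the cell of $z$ such that:

1. the $j$ tags of $Y$ and the tag of $z$ are all distinct;
2. the polynomial of degree at most $j$ that interpolates their entries of index $j$ has secret 1.

Set $h(B;\bot)=0$ and $F(\bot)=\varnothing$. Neither $h$ nor $F$ depends on $Q$.

*A likely event.* Call a cell *active* if it contains at most $k$ sample points. The number of active cells has mean in $[16b,17b]$. Its variance is at most $17b$, since multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). By Chebyshev's inequality and a union bound over pairs of tags, the following event has probability at least $3/4$: all sample tags are distinct, and between $4b$ and $29b$ cells are active. Assume that it holds.

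*Inactive cells are safe with margin.* Let $z$ lie in an inactive cell. Let $w$ be the probability that a bag contains more than $k$ points of this cell. If $w\ge p/2$, the $e_\bot$-coordinate of $f_S(z)$ is at least $p/2$. Otherwise, each of the more than $k$ sample points in the cell gives a coordinate of at least $(p-w)/\sqrt k$. Every vector of $F(z)$ vanishes on $e_\bot$ and on one of those coordinates. In both cases
$$\operatorname{dist}(f_S(z),F(z))\ge\frac p{2\sqrt k}\ge2\xi.$$

*Active cells follow their secrets.* Let $z$ lie in an active cell $i$, whose sample points form a set $Y$ of size $j$. Then $f_S(z)=pk^{-1/2}\sum_{y\in Y}e_y$. If the secret of $Q_{i,j}$ is 1, this vector lies in $F(z)$ whenever the tag of $z$ does not occur in $Y$. If the secret is 0, it is at distance at least $p/\sqrt k\ge2\xi$ from $F(z)$.

*The auditor cannot know the secrets.* The sample reveals only $j$ values of $Q_{i,j}$, so its coefficient of $x^j$ remains uniform. Given $S$, the relevant secrets of the active cells are therefore independent fair bits. If they are all 0, then $R(F^{+2\xi})=0$. If they are all 1, then
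$$R(F)\ge4b\cdot\frac\mu n\Big(1-\frac kq\Big)\ge\alpha.$$
Whichever verdict the auditor gives, it errs with conditional probability at least $2^{-29b}$. Averaged over $Q$, its error probability is at least $\frac34\,2^{-29b}>\delta$. Some $P_Q$ thus defeats it. Hence $N^*>n\ge b\mu/\alpha$, which is the stated bound. ∎

**Remark 1.** The lower bound $c\,\alpha^{-1}\log(1/\alpha)\log(1/\delta)$ needs only one logit. Take $k=0$, $\mu=\frac14\log(1/\alpha)$ and $F=[1,\infty)$. Let $h(B;z)$ be the secret carried by $z$ if $B$ misses the cell of $z$, and 0 otherwise. Inactive cells have $f_S\le1-p$, and the rest of the proof is unchanged.

**Remark 2.** Some restriction on training is necessary. Suppose the deployed model is $h(S;\cdot)$, with no subsampling. Use one cell, a polynomial of degree at most $n$, and $F=[1,\infty)$. Let $h(S;z)$ be the secret decoded from $S$ and $z$, or 0 if two tags coincide. As $q\to\infty$, every auditor errs with probability at least $1/2-o(1)$ under some $P_Q$, whatever the value of $n$.

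## F Related Works

**Conservative testing.** The inflated and deflated counts, their use in Bayes' rule, and bias correction are due to Kim et al. (2025). Related inflations appear in the inflated argmax of Soloff et al. (2024b) and the Lévy gauge of Amann et al. (2023).

**Bagging and stability.** Soloff et al. (2024a,b) prove deletion stability for arbitrary bagged learners, and Barber and Samworth (2026) treat more general ensembles. The damping of high-order components by subsampling is classical for U-statistics; see Su et al. (2026). Bounds for uniformly stable algorithms (Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026) do not give our results, because one example can move a bagged logit by a constant.

**Guarantees from reused data.** Kim, Xu and Barber (2020) obtain marginal coverage from out-of-bag predictions. Liang and Barber (2023) and Amann et al. (2023) obtain training-conditional coverage under stability, with additive errors, and the former apply this to bagging. Out-of-bag PAC-Bayesian bounds (Masegosa et al., 2020) are accurate at small risks, but control the errors of single members or pairs of members. Those errors can be large even when the ensemble rarely fails.

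**Impossibility results.** Luo and Barber (2024) limit the black-box evaluation of learning algorithms. Mossel and Ohannessian (2019) show that the missing mass cannot be learned in relative error without assumptions. The example in Remark 1 is a missing-mass problem of this kind.

**Techniques.** The dyadic decomposition in Proposition 1 is in the spirit of Bousquet et al. (2020). The use of Markov's inequality on an averaged polynomial follows the polynomial method of Nisan and Szegedy (1994). To our knowledge, the rare-event estimates in Lemmas 2 and 3, the self-normalized inequality and the minimax law are new.
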